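# A short proof of global convergence for path-aware optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Global optimization; Lipschitz functions; Convergence analysis; Mobile robots

## Abstract

Consider a robot that seeks the maximum of an unknown $M$-Lipschitz function on a compact set contained in an $n$-dimensional ball of radius $\rho$. In the FTW method, the robot heads for a maximizer of an upper bound on the function, and turns away once that target can no longer improve on the best sample. Sântejudean et al. analyzed the convergence and rate of FTW through a sequence of separate arguments. This paper replaces them with one chain of inequalities and a comparison of volumes. If every target that is kept is reached within $T$ steps, the suboptimality is below $\varepsilon$ after at most $T(1+2M\rho/\varepsilon)^n$ samples. The original convergence theorem and the original local bound on the suboptimality, with the same constant, are special cases. The original rate theorems also make assertions about the distance to the optima. These are shown to be false as stated, and a corrected version is proven when $M$ strictly exceeds the best Lipschitz constant.

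## 1. Introduction

Consider a mobile robot that measures an unknown function wherever it passes and must find its largest value. The robot may need several steps to reach a promising point, and the measurements taken on the way may show that the trip is no longer useful. The FTW method [1,2] then abandons the target and selects another. Its counterpart that always completes the trip is called committed deterministic optimistic optimization (committed DOO).

The main result of [1] is that FTW converges globally, at a known rate. It is reached in stages. Committed DOO is first shown to converge. A second argument by contradiction reduces FTW to committed DOO by controlling the turnarounds. A third argument gives a rate in a ball where every target is reached in one step. Finally, travel between balls and the initial transient are added.

This paper gives a single direct proof, based on the following observation. When a target is released, its upper bound is at most the best value seen, and it stays so forever. This holds whether the target was reached or abandoned. Therefore, as long as the upper bound promises an improvement of $\varepsilon$, each new target is at least $\varepsilon/M$ away from all previous ones, and only boundedly many such targets fit in the domain.

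The objective is assumed Lipschitz and the travel times bounded, as detailed in Section 2. The results then relate to those of [1] as follows.

| Assertion in [1] | Treatment here |
|---|---|
| Convergence of committed DOO and FTW (Theorems 1 and 2) | Theorem 1 |
| Loss below $\varepsilon$ after $(1+2MR/\varepsilon)^n$ samples, once the search is confined to a ball crossed in one step (Theorem 4) | Corollary 1, with the same constant |
| Loss below $\varepsilon$ after $O(\varepsilon^{-m})$ samples over the whole trajectory (conclusion of the proof of Theorem 5) | Theorem 1 for $m=n$; Corollary 2 for general $m$, with $m$ measured by counting targets |
| A sample within $\varepsilon/M$ of each optimum (last clause of Theorem 4, statement of Theorem 5) | False as stated (Proposition 1); corrected in Corollary 3 for a strictly overestimated Lipschitz constant |

The variant FTWD, the grid-based algorithms, and the comparison of $m$ with the near-optimality dimension are not revisited.

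### Related work

Sampling at a maximizer of the sawtooth upper bound is the method of Piyavskii [3] and Shubert [4]; see [5] for its place in optimistic optimization. Counting well-separated samples is the standard way to analyze it. The closest argument to the present one is that of Bouttier et al. [6, Section 3.1], who show that the evaluated points are $\varepsilon/M$-separated until accuracy $\varepsilon$ is certified. Their statement does not cover FTW, whose samples need not be separated and whose targets need not be evaluated.

The use of Lipschitz continuity around an abandoned target comes from [1, Eqs. (19)–(22)], where it serves to rule out infinitely many turnarounds in a nonconvergent run. The volume comparison is classical and also appears in [1]. The contribution here is to apply the separation argument to all targets at once. This removes the reduction to committed DOO, the case distinction between reached and abandoned targets, and the separate treatment of the transient.

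Overestimating the Lipschitz constant in order to approach every optimizer is a familiar device in Lipschitz optimization, see e.g. [8]. The difference between attaining and certifying an accuracy, which matters in Section 6, is studied in [6,7].

Section 2 fixes the setting and Section 3 recalls the algorithms. Section 4 contains the main proof, and Section 5 derives the local and problem-dependent rates from it. Section 6 deals with the distance to the optima, and Section 7 concludes.

## 2. Background and preliminaries

### 2.1. The sawtooth upper bound

Let $X\subset\mathbb R^n$ be compact, let $f:X\to\mathbb R$, and let $\|\cdot\|$ be the Euclidean norm.

**Assumption 1** (*Smoothness*). A constant $M>0$ is known such that $|f(x)-f(y)|\le M\|x-y\|$ for all $x,y\in X$.

Write $f^*=\max_X f$. After step $k$, the sampled points form the set $S_k=S_0\cup\{x_1,\dots,x_k\}$. Here $S_0\subset X$ is a finite set of earlier samples. It is empty in an ordinary run, and is allowed only so that the step count can be restarted in Section 5. The best value, the upper bound, and their gap are

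$$
f_k^*=\max_{y\in S_k}f(y),\qquad B_k(x)=\min_{y\in S_k}\big[f(y)+M\|x-y\|\big],\qquad G_k=B_k-f_k^*.
$$

The *loss* is $r_k=f^*-f_k^*$, and the *largest gap* is $\Delta_k=\max_X G_k$.

The function $B_k$ is a minimum of $M$-Lipschitz functions, so $G_k$ is $M$-Lipschitz. A new sample can only lower $B_k$ and raise $f_k^*$. Moreover, $B_k(x_k)\le f(x_k)\le f_k^*$, and $f\le B_k$ by Assumption 1. Thus

$$
G_{k+1}\le G_k,\qquad G_k(x_k)\le 0,\qquad 0\le r_k\le\Delta_k. \tag{1}
$$

### 2.2. Path-aware optimization

At each step, the robot samples $f$ at its position $x_k\in X$ and moves toward its current target. Only one property of this motion is needed.

**Assumption 2** (*Travel time*). There is an integer $T\ge1$ such that, if a target $t$ is selected at step $k$ and is not abandoned, then $x_{k'}=t$ for some $k'$ with $k<k'\le k+T$.

In [1], every point within a distance $R$ of the robot is reachable in one step, and the robot moves to the reachable point nearest to its target. Each step then either lands on the target or shortens the distance to it by at least $R$. Hence Assumption 2 holds with $T=\max\{1,\lceil\operatorname{diam}(X)/R\rceil\}$.

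If only points of $X$ are regarded as reachable, the same argument works for convex $X$. On other domains, arrival at the targets has to be assumed. This is also done in [1], where committed DOO samples each of its targets and travel times are bounded by a constant $N_{\max}$.

## 3. FTW and committed DOO algorithms

Both methods start with the target $t_0=x_1$ and repeat the following for $k=1,2,\dots$

1. Sample $f(x_k)$ and update $G_k$.
2. Decide whether to *release* the current target $t$. FTW releases it when $G_k(t)\le0$. Committed DOO releases it when $x_k=t$.
3. If the target was released, stop when $\Delta_k=0$, and otherwise select any maximizer of $G_k$ (equivalently, of $B_k$) as the new target.
4. Move toward the current target, arriving at $x_{k+1}$.

No step budget is imposed. If the method stops, then $r_k=\Delta_k=0$, and all quantities are held fixed from then on.

By (1), both methods release a target at the latest on arrival. In particular, $t_0$ is released at step 1. Also by (1), in both methods

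$$
G_k(t)\le0\quad\text{for every target $t$ released at or before step $k$.} \tag{2}
$$

## 4. Convergence guarantees

Convergence and the worst-case rate are proven together. The number of optima is arbitrary.

**Theorem 1** (*Convergence and rate of FTW and committed DOO*). *Let Assumptions 1 and 2 hold. Suppose that $x_1$ and all targets lie in a closed ball of radius $\rho$, for instance any ball containing $X$. Then, for every $\varepsilon>0$, both methods satisfy $r_k\le\Delta_k<\varepsilon$ after at most*

$$
T\left(1+\frac{2M\rho}{\varepsilon}\right)^n
$$

*samples, and at all later steps. In particular, $f_k^*\to f^*$.*

**Proof.** Take a step $k$ with $\Delta_k\ge\varepsilon$, and let $t_1,\dots,t_J$ be the targets selected during steps $1,\dots,k$. For $0\le i<j\le J$, let $s\le k$ be the step at which $t_j$ was selected. The target $t_i$ had been released by then, so (1), the Lipschitz continuity of $G_s$, and (2) give

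$$
\varepsilon\le\Delta_s=G_s(t_j)\le G_s(t_i)+M\|t_i-t_j\|\le M\|t_i-t_j\|. \tag{3}
$$

The open balls of radius $\varepsilon/(2M)$ centered at $t_0,\dots,t_J$ are therefore disjoint. They lie in a ball of radius $\rho+\varepsilon/(2M)$, and comparing volumes yields

$$
J+1\le\left(1+\frac{2M\rho}{\varepsilon}\right)^n. \tag{4}
$$

Each of the first $k$ moves is made toward one of $t_1,\dots,t_J$, and each target takes at most $T$ moves. Hence

$$
k\le TJ. \tag{5}
$$

By (4) and (5), every step $k$ with $\Delta_k\ge\varepsilon$ satisfies $k+1\le T(1+2M\rho/\varepsilon)^n$. Since $\Delta_k$ is nonincreasing and $r_k\le\Delta_k$, the claim follows. □

**Remark 1.** The bound (4) does not involve $T$. Convergence therefore holds even without a uniform bound on travel times, provided that every target that is kept is eventually reached. Indeed, only finitely many targets are selected while $\Delta_k\ge\varepsilon$, and each is held for finitely many steps.

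## 5. Convergence rate of FTW

Theorem 1 already bounds the whole trajectory by $O(\varepsilon^{-n})$ samples. This section specializes it to the two forms of the rate considered in [1]. The first concerns the regime in which [1, Theorem 4] is set, where the search has become confined to a small ball.

**Corollary 1** (*Rate inside a single ball*). *Let Assumption 1 hold, and let $\mathbb B^*$ be a closed ball of radius $R$ in which the robot reaches any target in one step. Suppose that at some step $k_0$ the robot is in $\mathbb B^*$ and selects a target, and that this target and all later ones lie in $\mathbb B^*$. Then, for both methods and every $\varepsilon>0$, the loss is below $\varepsilon$ after at most $(1+2MR/\varepsilon)^n$ samples, counted from step $k_0$.*

**Proof.** Restart the step count at $k_0$, placing the earlier samples in $S_0$, and apply Theorem 1 with $T=1$ and $\rho=R$. □

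The second form involves a problem-dependent exponent $m\in[0,n]$. In [1, Definition 1], $m$ is defined for a single ball by requiring that $O(\varepsilon^{-m})$ samples inside it suffice to reach a loss below $\varepsilon$. In the regime of Corollary 1, the samples after step $k_0$ are exactly the targets, so it makes no difference which are counted.

For several balls, [1] gives no separate definition, but charges one trip to each counted point. Since FTW may abandon a trip before entering a ball, the points counted here are the targets.

**Corollary 2** (*Rate over the whole trajectory*). *Let Assumptions 1 and 2 hold, and let $m\ge0$. For either method, let $N(\varepsilon)$ be the first step with $r_k<\varepsilon$. Suppose that all but finitely many targets lie in a fixed finite family of balls, and that each ball receives $O(\varepsilon^{-m})$ targets before step $N(\varepsilon)$, as $\varepsilon\to0$. Then $N(\varepsilon)=O(\varepsilon^{-m})$. The same statement holds with $\Delta_k$ in place of $r_k$.*

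**Proof.** The number $J$ of targets selected before step $N(\varepsilon)$ is $O(\varepsilon^{-m})$. If $N(\varepsilon)>1$, then $\Delta_k\ge\varepsilon$ at $k=N(\varepsilon)-1$, and (5) gives $N(\varepsilon)\le1+TJ$. □

By (4), the hypothesis always holds with $m=n$ and one ball containing $X$.

## 6. Distance to the optima

Theorems 4 and 5 of [1] also assert that, within their respective sample bounds, some sample comes $\varepsilon/M$-close to each optimum. These assertions do not hold under Assumption 1 alone.

### 6.1. A counterexample

Take $X=[-1,2]$, $M=1$, $x_1=0$ and $S_0=\emptyset$, and let the robot reach any point of $X$ in one step. FTW and committed DOO then coincide. For $0\le\eta<1$, define the 1-Lipschitz function

$$
f_\eta(x)=\begin{cases}-x,&-1\le x\le0,\\ \min\{x,\,1-\eta\},&0\le x\le2.\end{cases}
$$

Its maximum is $f^*=1$, and it is attained at $x^*=-1$.

**Proposition 1** (*An optimum that is not approached*). *Let $K\ge1$ be an integer with $2K\eta<1$. However ties are broken, the run on $f_\eta$ does not stop during its first $K$ steps, and $x_2,\dots,x_{K+1}\in(1,2]$.*

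**Proof.** Let $k\le K$, and suppose inductively that $x_2,\dots,x_k\in(1,2]$. The $k$ open intervals of radius $1/(2k)$ centered at $1,x_2,\dots,x_k$ have total length 1, so they do not cover the closed interval $[1,2]$. An uncovered point $y$ satisfies

$$
B_k(y)\ge\min\left\{y,\ 1-\eta+\frac1{2k}\right\}>1.
$$

On $[-1,1]$, the sample at 0 gives $B_k(x)\le|x|\le1$. Hence $\Delta_k>0$, and every maximizer of $B_k$ lies in $(1,2]$. In particular, $x_{k+1}\in(1,2]$. □

For $\eta=0$, the proposition applies to every $K$. The run never stops, and all its samples remain at distance at least 1 from the optimum $-1$. Thus the statement of [1, Theorem 5] fails, whatever the exponent $m$.

For $\eta>0$, the optimum is unique, and the setting of [1, Theorem 4] holds with $\mathbb B^*=X$ and $R=3/2$. Given $\varepsilon\in(0,1)$, choose $K\ge1+2R/\varepsilon$ and then $0<\eta<1/(2K)$. None of the first $K$ samples is within $\varepsilon$ of the optimum, contrary to the last clause of that theorem.

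The error is in the second inequality of [1, Eq. (36)]. It requires $f(x_s)\ge f_k^*$ for a sample $x_s$, whereas only the reverse inequality is available.

### 6.2. A corrected guarantee

The counterexample exploits a slope exactly equal to $M$. Any strict margin restores convergence to all optima.

**Corollary 3** (*Approaching all optima*). *In the setting of Theorem 1, suppose that $f$ is $L$-Lipschitz for some $0\le L<M$. Then every global maximizer $x^*$ satisfies*

$$
\min_{y\in S_k}\|y-x^*\|\le\frac{\Delta_k}{M-L}. \tag{6}
$$

*Consequently, after at most*

$$
T\left(1+\frac{2M^2\rho}{(M-L)\varepsilon}\right)^n
$$

*samples, every global maximizer has a sample at distance less than $\varepsilon/M$. If the hypothesis of Corollary 2 holds for $\Delta_k$ with exponent $m$, then $O(\varepsilon^{-m})$ samples suffice.*

**Proof.** Let $y\in S_k$ attain the minimum defining $B_k(x^*)$. Since $f_k^*\le f^*$,

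$$
\Delta_k\ge B_k(x^*)-f^*=f(y)-f(x^*)+M\|y-x^*\|\ge(M-L)\|y-x^*\|,
$$

which proves (6). Now apply Theorem 1 or Corollary 2 with accuracy $(1-L/M)\varepsilon$. □

**Remark 2.** The exponent in Corollary 3 cannot be measured on the loss instead of on $\Delta_k$. For a constant function on a cube, the loss is zero from the first step. Yet every point is an optimum, so approaching all optima within $\varepsilon/M$ requires at least a constant multiple of $\varepsilon^{-n}$ samples. The same function is used in [6,7] to distinguish finding a good value from certifying it.

## 7. Conclusions

For a Lipschitz objective and bounded travel times, the convergence of FTW and its worst-case rate follow from the separation inequality (3), which treats reached and abandoned targets alike. The resulting bound is explicit, holds from the first step, and contains the local loss bound of [1] with the same constant. The assertions of [1] on the distance to the optima are false as stated. They hold in corrected form when the Lipschitz constant is strictly overestimated and progress is measured by the largest gap.
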